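# The Price of Being UNSURE: fundamental limits of self-supervised denoising with unknown noise

Claude

*Autonomous unpublished manuscript*

## Abstract

UNSURE learns a denoiser from noisy data without knowing the noise level, but it does not match supervised learning. We determine how much of this gap is unavoidable for any learning method. Consider signal distributions on at most $e^k$ images of $n$ pixels, and $N$ training images corrupted by Gaussian noise. If $N$ is large enough to learn the measurement distribution but subexponential in $k$, the minimax excess error caused by an unknown noise level is asymptotically $\sigma^2(1-e^{-k/n})^2$. Among methods that remove pure noise, UNSURE is optimal, constant included. We then show how the gap closes as the dataset grows. For $\log n\ll k\ll n$, it is within a factor four of $\sigma^2(k-\log N)_+^2/n^2$, up to lower-order terms. Thus $N=e^{(1+o(1))k}$ is the sharp threshold for improving on the order of the UNSURE gap. We also give an asymptotically exact formula for arbitrary sets of well-conditioned noise covariances, which quantifies the trade-off between expressivity and robustness over all learning methods.

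## 1 Introduction

When the noise distribution is known, Stein's unbiased risk estimate (SURE) (Stein, 1981) allows the optimal denoiser to be learned without clean images. Tachella, Davies and Jacques (2025) introduced UNSURE for the case where the noise level, or more generally its covariance, is unknown. They arranged SURE, UNSURE and cross-validation methods such as Noise2Self (Batson and Royer, 2019) along a trade-off: the less is known about the noise, the more the denoiser is constrained, and the larger its error.

That analysis computes the error of particular constrained estimators. It does not say whether the trade-off belongs to those estimators or to the problem. There is good reason to ask. Low-dimensional signals have no isotropic Gaussian component, so their noise level is identifiable, and a better loss might remove the gap altogether.

We show that, in the worst case, no loss can do so without an exponentially large dataset, and we find the exponent. Our contributions are:

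1. We compute the minimax excess error due to an unknown noise level, with its exact constant. UNSURE is optimal among methods that remove pure noise, and changing one constant in its loss gives the unrestricted optimum.
2. We prove a scaling law in the size of the dataset, with a sharp threshold at $\log N=k$. It rests on a new separation theorem for high-dimensional Gaussian mixtures.
3. We give a variational formula for any set of well-conditioned covariances. For stationary noise with $s$ unknown taps, the excess error has order $\min\{s(k/n)^2,\,k/n\}$.

### 1.1 Related Work

**Self-supervised denoising.** Tachella and Davies (2026) survey losses for partially known noise, and Monroy et al. (2026) learn the corruption process together with the denoiser. These works study specific objectives. For discrete stationary sources, Gemelos et al. (2006) take a minimax decision over all channels compatible with the measurement distribution. Our upper bounds follow the same principle, and the main work is to determine which noise models remain compatible with a finite dataset.

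**Noise level estimation in high dimension.** The closest results concern a single observation from a *known* signal distribution with covering complexity $k$. Kadkhodaie et al. (2026) estimate the noise level with squared error about $1/n+k^2/n^2$. Shen (2026) proves that this is optimal up to logarithms, also by hiding variance in a random point cloud. That paper does not give a lower bound for denoising, and it leaves unknown signal distributions and anisotropic noise open. We bound the denoising error when the signal distribution is learned, for general covariances and up to exponential sample sizes.

**Mixtures with unknown variance.** In one dimension, the noise level can generally be estimated only at logarithmic rates (Matias, 2002; Butucea and Matias, 2005). For a fixed number of components, moment methods give polynomial rates (Lindsay, 1989; Wu and Yang, 2020; Doss et al., 2023; Bui, 2026). Here the number of components is superpolynomial in the dimension, and their locations and weights are arbitrary.

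**Tools.** Our lower bounds use soft covering (Wyner, 1975; Han and Verdú, 1993), with an exponent of the form found by Hayashi (2006). Detecting extra variance by a nonnegative polynomial that vanishes on the atoms goes back to Lindsay (1989). Nested spans of tensor powers were used for clustering by Liu and Li (2022). We also use the noise splitting of Pang et al. (2021), and a pathwise form of the identity of Duncan (1970), familiar from stochastic localization (El Alaoui and Montanari, 2022). We average posterior means over time as in progressive mixture estimators (Yang and Barron, 1999).

## 2 SURE, UNSURE and the Price of Unknown Noise

We observe
$$y=x+\epsilon,\qquad x\sim\mu,\qquad \epsilon\sim\mathcal N(0,\Sigma),$$
with $x,\epsilon\in\mathbb R^n$ independent. Fix $\kappa\ge3$. The covariance belongs to a known set
$$\mathcal S\subseteq\mathcal S_\kappa=\{\Sigma:\kappa^{-1}I\preceq\Sigma\preceq\kappa I\}.$$
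We say that $\mu$ has *complexity* $k$ if it has at most $e^k$ atoms, and we write $R=k/n$. An *instance* is a pair $\theta=(\mu,\Sigma)$, with measurement density $p_\theta=\mu*\mathcal N(0,\Sigma)$.

For a density $p$, write
$$\rho_p=\nabla\log p,\qquad H_p=\mathbb E_p\,\rho_p\rho_p^\top,\qquad \|g\|_p^2=\mathbb E_p|g(y)|^2 .$$
The Euclidean norm is $|\cdot|$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

Supervised learning and SURE both target Tweedie's estimator $\mathbb E\{x|y\}=y+\Sigma\rho_{p_\theta}(y)$. The excess error of a denoiser $f$, relative to the noise power, is
$$\mathrm{Ex}_\theta(f)=\frac{\mathbb E|f(y)-x|^2-\mathbb E|\mathbb E\{x|y\}-x|^2}{\operatorname{tr}\Sigma}=\frac{\|f-\mathrm{id}-\Sigma\rho_{p_\theta}\|_{p_\theta}^2}{\operatorname{tr}\Sigma}.$$

For $\Sigma=\sigma^2I$, consider the estimators $f_b(y)=y+b\,\hat\eta\,\rho_p(y)$, where $\hat\eta=n/\operatorname{tr}H_p$. UNSURE is $f_1$. Substituting gives
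$$\mathrm{Ex}_\theta(f_b)=\frac{(b-u)^2}{u},\qquad u=\frac{\sigma^2}{\hat\eta}=1-\frac{\mathrm{MMSE}}{\sigma^2},\tag{1}$$
where MMSE is the optimal error per pixel. Lemma 6 below shows that $e^{-2R}\le u\le1$. So UNSURE has no excess error on pure noise, and at most $4\sinh^2R$ on any signal distribution of complexity $k$.

We need to separate the cost of not knowing $\Sigma$ from the cost of learning an arbitrary high-dimensional distribution. We therefore give the learner a *model*: a set $\Theta$ of at most $L$ instances, each of complexity $k$ and with covariance in $\mathcal S$, which contains the true instance. One may think of $\log L$ as the number of bits in a network. A *learner* is any rule, possibly randomized, that maps $\Theta$ and $N$ independent noisy images to a denoiser $\hat f$. The *price* of $\mathcal S$ is
$$\mathcal E(\mathcal S)=\sup_\Theta\ \inf_{\text{learners}}\ \max_{\theta\in\Theta}\ \mathbb E\,\mathrm{Ex}_\theta(\hat f).$$

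Asymptotic statements refer to the regime
$$\begin{gathered}n\to\infty,\qquad \frac{k}{\log n}\to\infty,\qquad k\le n,\qquad \frac{\log N}{k}\to\alpha\in[0,\infty),\\ L\ge n^2+1,\qquad \log\log L=o(k),\qquad N\ge n^{13}\log L.\end{gathered}\tag{A}$$
Polynomially large datasets have $\alpha=0$. In this regime, a learner who is told $\Sigma$ achieves excess error $O(n^{-5/2})=o(R^2)$, by Theorem 3 applied to a single covariance. The gaps below are therefore caused only by the unknown noise.

## 3 The Price of an Unknown Noise Level

Let $\mathcal S_{\rm iso}$ be the multiples of the identity in $\mathcal S_\kappa$.

**Theorem 1.** *Assume (A) with $\alpha=0$. Then*
$$\mathcal E(\mathcal S_{\rm iso})=(1+o(1))\,(1-e^{-R})^2 .$$
*Moreover, there are two instances with isotropic noise, $\theta_0$ with $x=0$ and $\theta_1$ of complexity $k$, on which every learner satisfies*
$$e^R\sqrt{\mathbb E\,\mathrm{Ex}_{\theta_0}(\hat f)}+\sqrt{\mathbb E\,\mathrm{Ex}_{\theta_1}(\hat f)}\ \ge\ (1-o(1))\,2\sinh R.\tag{2}$$

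How much data is needed to do better? Define the continuous function
$$\tau(\alpha)=\sup_{0<\lambda\le1}\frac{(\lambda-\alpha)_+}{\lambda(1+\lambda)}=\begin{cases}(\sqrt{1+\alpha}-\sqrt\alpha)^2,&0\le\alpha\le1/3,\\ (1-\alpha)_+/2,&\alpha\ge1/3.\end{cases}$$
It satisfies $\tau(0)=1$ and $\tau(\alpha)\ge(1-\alpha)_+/2$.

**Theorem 2.** *Assume (A) and $R\to0$. Then*
$$\tau(\alpha)^2-o(1)\ \le\ \frac{\mathcal E(\mathcal S_{\rm iso})}{R^2}\ \le\ (1-\alpha)_+^2+o(1).$$

All proofs are in the appendices. These theorems have the following consequences.

1. **UNSURE is optimal.** Suppose a learner has excess error $o(R^2)$ on pure noise. By (2), its excess error on $\theta_1$ is at least $(1-o(1))\,4\sinh^2R$, which is the worst-case error of UNSURE.
2. **The threshold is sharp.** The price has order $R^2$ for every $\alpha<1$ and is $o(R^2)$ for $\alpha\ge1$. Between the two ends, it behaves as if $k$ were replaced by $k-\log N$.
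3. **The hard signals can have small pixel values and be shift invariant.** In $\theta_1$, we can take $\mu$ invariant under cyclic shifts, with all pixel values $O(\sqrt{R\log(nN)})$.
4. **Theorem 1 extends to continuous signal sets.** Its upper bound, like that of Theorem 3, uses only $I(x;y)\le k$ and a finite second moment. If the signal set is covered by $e^k$ balls of radius $r$, conditioning on the ball gives $I(x;y)\le k+\kappa r^2/2$. So $k$ may be read as metric entropy at any scale $r=o(\sqrt k)$.

### 3.1 General Noise Covariances

For $H\succ0$, define
$$\mathcal S(H,k)=\{\Sigma\in\mathcal S:\ \Sigma\preceq H^{-1},\ \log\det(\Sigma H)\ge-2k\},$$
$$\ell_H(A,\Sigma)=\frac{\operatorname{tr}\big((A-\Sigma)H(A-\Sigma)^\top\big)}{\operatorname{tr}\Sigma},\qquad \Pi_{\mathcal S}(k)=\sup_{H\succ0}\ \inf_{A\in\mathbb R^{n\times n}}\ \sup_{\Sigma\in\mathcal S(H,k)}\ell_H(A,\Sigma).$$
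An empty supremum is zero. The set $\mathcal S(H,k)$ contains the covariances compatible with Fisher matrix $H$ and complexity $k$. The loss $\ell_H(A,\Sigma)$ is the excess error of $y+A\rho_p(y)$ when $H_p=H$. Taking $A=0$ shows that $\Pi_{\mathcal S}\le1$.

**Theorem 3.** *There are $C$ and $n_0$, depending only on $\kappa$, with the following property. Let $n\ge n_0$, $k\ge1$, $L\ge n^2+1$, $N\ge n^{13}\log L$ and $\alpha_N=\log(8n^{24}N)/k$. For every nonempty $\mathcal S\subseteq\mathcal S_\kappa$,*
$$\Pi_{\mathcal S}\big(\tau(\alpha_N)k\big)-Cn^{-5/2}\ \le\ \mathcal E(\mathcal S)\ \le\ \Pi_{\mathcal S}(k+1)+Cn^{-5/2}.$$
*The lower bound holds for every $N\ge1$.*

Under (A) with $\alpha=0$, both arguments of $\Pi_{\mathcal S}$ are $(1+o(1))k$. The optimization over all signal distributions and all learners thus reduces to a problem about matrices.

We evaluate it for the other Gaussian families of Tachella et al. (2025). For odd $s\le n$, let $\mathcal S^{(s)}$ be the circulant matrices in $\mathcal S_\kappa$ whose taps vanish beyond distance $(s-1)/2$. Let $\mathcal S_{\rm diag}$ be the diagonal matrices in $\mathcal S_\kappa$.

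**Theorem 4.** *Assume (A).*

*(a) If $\alpha<1$, then $\mathcal E(\mathcal S^{(s)})\asymp\min\{sR^2,R\}$, and $\mathcal E(\mathcal S)\asymp R$ whenever $\mathcal S_{\rm diag}\subseteq\mathcal S\subseteq\mathcal S_\kappa$. The constants depend only on $\kappa$ and $\alpha$.*

*(b) If $sR\to0$, then for constants $c,C>0$ depending only on $\kappa$,*
$$c(1-\alpha)_+^2-o(1)\ \le\ \frac{\mathcal E(\mathcal S^{(s)})}{sR^2}\ \le\ C(1-\alpha)_+^2+o(1).$$

| Unknown part of the noise | Associated method | Price at $\alpha=0$ |
|---|---|---|
| Nothing | SURE | $o(R^2)$ |
| Level | UNSURE | $\sim(1-e^{-R})^2$ |
| $s$ correlation taps | C-UNSURE | $\asymp\min\{sR^2,R\}$ |
| One level per pixel | Diagonal UNSURE | $\asymp R$ |
| Whole covariance | Full-matrix UNSURE | $\asymp R$ |

The worst-case supervised error, relative to the noise power, has order $R$. The price of $s$ unknown taps is therefore of lower order exactly when $s=o(n/k)$. The lower bound for $\mathcal S_{\rm diag}$ also applies to every method designed for arbitrary pixelwise independent noise.

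### 3.2 Separating Mixtures with Different Noise

The upper bounds in Theorems 2 and 4(b) come from the next result. Let $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$, and let $T_+$ denote the positive part of a symmetric matrix $T$.

**Theorem 5.** *Fix $\alpha\in(0,1)$, and let $n\to\infty$ with $k/\log n\to\infty$. Let $\mu,\nu$ have complexity $k$, and let $\Sigma,\Sigma'\in\mathcal S_\kappa$ satisfy $\|\Sigma'-\Sigma\|\to0$. If*
$$h^2\big(\mu*\mathcal N(0,\Sigma),\ \nu*\mathcal N(0,\Sigma')\big)\le e^{-\alpha k},$$
*then*
$$\operatorname{tr}\big(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\big)_+\le2(1-\alpha+o(1))\,k .$$

Informally, $M$ images can imitate at most $2\log(M/N)$ units of total noise variance against an observer with $N$ samples. No assumption is made on the locations, separation or weights of the atoms.

The proof has two steps. First, an atom that contributes $2ak$ units of variance reveals about $ak$ nats about its identity, so only $e^{(1-a)k}$ such atoms matter in the posterior. Second, we build a nonnegative polynomial of degree $o(k)$ that vanishes on these atoms and detects the additional Gaussian noise. It is a sum of only $e^{(1-a)k+o(k)}$ squares, and this count controls the variance of its unbiased estimator.

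## 4 Method

For an unknown noise level, the optimum is obtained by changing the divergence constraint of UNSURE:
$$\min_f\max_\eta\ \mathbb E_y\Big[\,|f(y)-y|^2+2\eta\big(\operatorname{div}f(y)-n(1-e^{-R})\big)\Big].$$
After integration by parts, the constraint reads $\mathbb E\langle f(y)-y,\rho_p(y)\rangle=ne^{-R}$. By Cauchy–Schwarz, the solution is $f_b$ with $b=e^{-R}$. By (1), its excess error is at most $(1-e^{-R})^2$.

Thus, for $k\ll n$, the minimax denoiser has expected divergence close to $k$. Its worst-case excess error is smaller than that of UNSURE by the factor $(1+e^R)^2\ge4$. In exchange, it needs a bound on $k$ and leaves a small residual on pure noise, as (2) requires.

For general $\mathcal S$, one learns the score, computes its Fisher matrix $H$, and returns $y+A\rho_p(y)$, where $A$ solves the convex problem inside $\Pi_{\mathcal S}$. Appendix A.2 gives the finite-sample version.

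## 5 Limitations

The results are worst-case statements about Gaussian noise and squared error. Additional structure, such as flat image regions, can make the noise level easy to estimate. For $0<\alpha<1$, the bounds of Theorem 2 differ by a factor of at most four, and we do not determine the exact constant. For $\alpha>0$, its upper bound uses finite support. Our finite-sample learners search the model exhaustively, and we have not optimized the exponent in $N\ge n^{13}\log L$.

## 6 Conclusion

The trade-off between expressivity and robustness applies to every self-supervised method, even when the noise is identifiable. For subexponential datasets, it is determined by the Fisher matrix of the measurements and the complexity of the signals. In the worst case, removing the UNSURE gap requires as many noisy images as there are possible clean images, to exponential order.

## A Proofs

We prove Theorem 3 first. Theorems 1, 2 and 4 then follow from it and from Theorem 5, which is proved in Appendix B. In this appendix, constants depend only on $\kappa$.

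### A.1 Fisher information

**Lemma 6.** *If $\mu$ has complexity $k$ and $p=\mu*\mathcal N(0,\Sigma)$, then $0\prec H_p\preceq\Sigma^{-1}$ and $\log\det(\Sigma H_p)\ge-2k$.*

*Proof.* Since $\rho_p(y)=-\Sigma^{-1}\mathbb E\{\epsilon|y\}$, Jensen's inequality gives $H_p\preceq\Sigma^{-1}$. A density cannot be constant along a direction, so $H_p\succ0$.

Stam's inequality (Stam, 1959) states that a random vector with Fisher matrix $H$ has differential entropy at least $\frac n2\log(2\pi e\,n/\operatorname{tr}H)$. Apply it to $H_p^{1/2}y$, whose Fisher matrix is $I$. This shows that $y$ has entropy at least $\frac12\log\det(2\pi eH_p^{-1})$. That entropy equals $I(x;y)+\frac12\log\det(2\pi e\Sigma)$, and $I(x;y)\le k$. ∎

**Lemma 7.** *Let $p,q$ be convolutions of arbitrary probability measures with centered Gaussians whose covariances lie in $\mathcal S_\kappa$. Suppose $h(p,q)\le\delta$ with $0<\delta\le1$. Let $[\,\cdot\,]$ denote projection onto the centered ball of radius $\sqrt{n/\delta}$. Then*
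$$\|H_p-H_q\|\le C\sqrt{n\delta},$$
*and for every measurable $g:\mathbb R^n\to\mathbb R^n$ and every $\Sigma\in\mathcal S_\kappa$,*
$$\|[g]-\Sigma\rho_p\|_p\le\|g-\Sigma\rho_q\|_q+C\sqrt{n\delta}.\tag{3}$$

*Proof.* Let $\Sigma_p$ be the noise covariance of $p$. We have
$$\frac{\Delta p}{p}=\mathbb E\{|\Sigma_p^{-1}\epsilon|^2-\operatorname{tr}\Sigma_p^{-1}\mid y\},\qquad \Delta\sqrt p=\sqrt p\,\Big(\frac{\Delta p}{2p}-\frac{|\rho_p|^2}{4}\Big).$$
Jensen's inequality gives $\mathbb E_p|\rho_p|^4\le Cn^2$ and $\|\Delta\sqrt p\|_{L^2}\le Cn$. The same bounds hold for $q$. Apply the Plancherel bound $\|\nabla w\|_{L^2}^2\le\|w\|_{L^2}\|\Delta w\|_{L^2}$ to $w=\sqrt p-\sqrt q$ to get
$$\|\sqrt p\,\rho_p-\sqrt q\,\rho_q\|_{L^2}\le C\sqrt{n\delta}.$$
For a unit vector $e$, we have $(e^\top H_pe)^{1/2}=\|\sqrt p\,\langle e,\rho_p\rangle\|_{L^2}\le\sqrt\kappa$. The first claim follows.

For (3), write
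$$\begin{aligned}\sqrt p\,([g]-\Sigma\rho_p)={}&\sqrt q\,([g]-[\Sigma\rho_q])+(\sqrt p-\sqrt q)[g]\\&+\sqrt q\,([\Sigma\rho_q]-\Sigma\rho_q)+\Sigma(\sqrt q\,\rho_q-\sqrt p\,\rho_p).\end{aligned}$$
Projection is 1-Lipschitz, so the first term has $L^2$ norm at most $\|g-\Sigma\rho_q\|_q$. Each other term has norm at most $C\sqrt{n\delta}$. For the third, use $\|[\Sigma\rho_q]-\Sigma\rho_q\|_q^2\le(\delta/n)\,\mathbb E_q|\Sigma\rho_q|^4$. ∎

### A.2 Proof of Theorem 3

Set $\delta=n^{-6}$ for the rest of this appendix.

**Upper bound.** Let $\hat p$ be a maximum likelihood density in the model. For a radius $r\le\delta$, let
$$\hat\Theta=\{\theta\in\Theta:h(p_\theta,\hat p)\le r\}.$$
Consider a candidate at distance more than $r$ from the truth. By Markov's inequality for the square root of the likelihood ratio, its likelihood is at least that of the truth with probability at most $(1-r^2/2)^N$. Hence $\hat\Theta$ contains the truth except with probability $Le^{-Nr^2/2}$. Take $r=\delta$. This probability is then at most $\delta^2$ for large $n$.

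Let $\xi=C\sqrt{n\delta}=Cn^{-5/2}$ be the bound of Lemma 7, and set
$$H=\frac{H_{\hat p}+\xi I}{1+2\kappa\xi}.$$
For $\theta=(\mu,\Sigma)\in\hat\Theta$, Lemmas 6 and 7 and $I\preceq\kappa\Sigma^{-1}$ give
$$\frac{H_{p_\theta}}{1+2\kappa\xi}\preceq H\preceq\frac{\Sigma^{-1}+2\xi I}{1+2\kappa\xi}\preceq\Sigma^{-1}.$$
So $\log\det(\Sigma H)\ge-2k-2\kappa n\xi$. For large $n$, this shows that
$$\Sigma\in\mathcal S(H,k+1)\quad\text{for all }(\mu,\Sigma)\in\hat\Theta.\tag{4}$$

Given a matrix $A$, output $\hat f(y)=y+[A\rho_{\hat p}(y)]$. By (3) and $H_{\hat p}\preceq(1+2\kappa\xi)H$,
$$\mathrm{Ex}_\theta(\hat f)\le(1+Cn^{-5/2})\,\ell_H(A,\Sigma)+Cn^{-5/2}\quad\text{for all }\theta\in\hat\Theta.\tag{5}$$
The excess error is always at most $C/\delta$, so the failure event contributes at most $C\delta$ to its expectation. By (4), we can choose $A$ with $\ell_H(A,\Sigma)\le\Pi_{\mathcal S}(k+1)+\delta$ throughout $\hat\Theta$. This proves the upper bound.

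**Lower bound.** We use the following form of soft covering.

**Lemma 8.** *Let $\Sigma\in\mathcal S(H,k')$, $q=\mathcal N(0,H^{-1})$ and $0<\lambda\le1$. There is a distribution $\mu$ of complexity $k$ with*
$$h^2(\mu*\mathcal N(0,\Sigma),q)\le8\,e^{-\lambda k+\lambda(1+\lambda)k'}.$$

*Proof.* Let $\mu$ be the empirical distribution of $M=\lfloor e^k\rfloor\ge e^k/2$ independent points $x_i\sim\mathcal N(0,H^{-1}-\Sigma)$. Let $W_i(y)$ be the density of $\mathcal N(x_i,\Sigma)$ divided by $q(y)$. For fixed $y$, these variables are independent with mean one.

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum X_i|^{1+\lambda}\le2\sum\mathbb E|X_i|^{1+\lambda}$ for independent centered $X_i$. Since $(\sqrt w-1)^2\le|w-1|^{1+\lambda}\le w^{1+\lambda}+1$ for $w\ge0$,
$$\mathbb E\,h^2\le4M^{-\lambda}\int\mathbb E\,W_1(y)^{1+\lambda}q(y)\,dy=4M^{-\lambda}\,\mathbb E\,W_1(x_1+\epsilon)^\lambda .$$

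Whiten the noise and diagonalize the signal covariance, with eigenvalues $t_j$. Then $\sum_j\log(1+t_j)\le2k'$. Coordinate $j$ contributes to $\log W_1(x_1+\epsilon)$ the term
$$\tfrac12\log(1+t_j)+\tfrac12\Big(\frac{y_j^2}{1+t_j}-\epsilon_j^2\Big)\ \overset{d}{=}\ \tfrac12\log(1+t_j)+\sqrt{\frac{t_j}{1+t_j}}\;UV,$$
where $U,V$ are independent standard Gaussians. Its exponential moment of order $\lambda$ is
$$(1+t_j)^{\lambda/2}\Big(1-\frac{\lambda^2t_j}{1+t_j}\Big)^{-1/2}\le(1+t_j)^{\lambda(1+\lambda)/2},$$
by Bernoulli's inequality. Multiply over $j$, and choose a realization of $\mu$ no worse than the average. ∎

If $\alpha_N\ge1$, the lower bound is trivial because $\Pi_{\mathcal S}(0)=0$. Otherwise let $k'=\tau(\alpha_N)k$, and let $\lambda$ attain the supremum defining $\tau(\alpha_N)$.

Fix $H$ and matrices $\Sigma_1,\dots,\Sigma_m\in\mathcal S(H,k')$. Lemma 8 gives instances $\theta_j=(\mu_j,\Sigma_j)$ with $h^2(p_{\theta_j},q)\le\delta^4/N$. The law of the dataset under each $\theta_j$ is then within $\delta^2$ of $q^{\otimes N}$ in total variation.

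Take any learner and put $g=\hat f-\mathrm{id}$. Let $A\rho_q$ be the orthogonal projection of $[g]$ onto the linear maps in $L^2(q)$. Since $H_q=H$,
$$\ell_H(A,\Sigma_j)\le\frac{\|[g]-\Sigma_j\rho_q\|_q^2}{\operatorname{tr}\Sigma_j}\le\min\Big\{\frac C\delta,\ \Big(\sqrt{\mathrm{Ex}_{\theta_j}(\hat f)}+C\sqrt\delta\Big)^2\Big\}.$$
Here we used (3), which applies because $q=\mathcal N(0,H^{-1}-\Sigma_j)*\mathcal N(0,\Sigma_j)$.

Replacing the law of the dataset by $q^{\otimes N}$ changes the mean of the left side by at most $C\delta$. Let $\bar A$ be the mean of $A$ under $q^{\otimes N}$, which does not depend on $j$. Convexity of $\ell_H$ gives
$$\sqrt{\ell_H(\bar A,\Sigma_j)}\le\sqrt{\mathbb E\,\mathrm{Ex}_{\theta_j}(\hat f)}+C\sqrt\delta\quad\text{for all }j.\tag{6}$$

Now take $0\le t<\Pi_{\mathcal S}(k')$. For some $H$, the compact convex sets $\{A:\ell_H(A,\Sigma)\le t\}$, indexed by $\Sigma\in\mathcal S(H,k')$, have empty intersection. By Helly's theorem in $\mathbb R^{n^2}$, some $m\le n^2+1$ of them already have empty intersection. Use the corresponding instances as the model. Then $\ell_H(\bar A,\Sigma_j)>t$ for some $j$, and (6) gives $\mathbb E\,\mathrm{Ex}_{\theta_j}(\hat f)\ge t-C\sqrt\delta$. ∎

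### A.3 Evaluating the formula

**Isotropic noise.** If $\sigma^2I\in\mathcal S_{\rm iso}(H,k)$, the arithmetic–geometric mean inequality gives $u=\sigma^2\operatorname{tr}H/n\in[e^{-2R},1]$. For $A=e^{-R}(n/\operatorname{tr}H)I$, the loss is $(e^{-R}-u)^2/u$. This is convex in $u$ and equals $(1-e^{-R})^2$ at both endpoints.

Conversely, for $R\le1$, take $H=e^{-R}I$, $\Sigma_0=e^RI$ and $\Sigma_1=e^{-R}I$. Both covariances lie in $\mathcal S_{\rm iso}(H,k)$. The triangle inequality gives
$$e^R\sqrt{\ell_H(A,\Sigma_0)}+\sqrt{\ell_H(A,\Sigma_1)}\ge2\sinh R\quad\text{for every }A.\tag{7}$$
Since $2\sinh R=(1+e^R)(1-e^{-R})$, we obtain
$$\Pi_{\mathcal S_{\rm iso}}(k)\le(1-e^{-R})^2,\quad\text{with equality for }R\le1.\tag{8}$$

**Upper bounds for other families.** For $\Sigma\in\mathcal S(H,k)$, the eigenvalues $u_i$ of $\Sigma^{1/2}H\Sigma^{1/2}$ lie in $(0,1]$ and satisfy $\sum(1-u_i)\le-\sum\log u_i\le2k$. Hence $\|\Sigma^{-1}-H\|_1\le2\kappa k$. Any two members of $\mathcal S(H,k)$ therefore satisfy
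$$\|\Sigma-\Sigma'\|_1\le4\kappa^3k,\qquad \ell_H(\Sigma',\Sigma)\le\frac{\kappa^2}{n}\,\|\Sigma-\Sigma'\|\,\|\Sigma-\Sigma'\|_1.\tag{9}$$
Each tap of a circulant matrix is at most its trace norm divided by $n$ in absolute value. So
$$\|\Sigma-\Sigma'\|\le\frac sn\|\Sigma-\Sigma'\|_1\quad\text{on }\mathcal S^{(s)}.\tag{10}$$
Taking $A=\Sigma'$ gives $\Pi_{\mathcal S}(k)\le CR$ for every $\mathcal S$, and $\Pi_{\mathcal S^{(s)}}(k)\le CsR^2$.

**Lower bounds for other families.** Let $1\le k\le n$. Suppose $I$ and $I-T$ belong to $\mathcal S$, where $0\preceq T\preceq I/2$ and $\operatorname{tr}T\le k$. Both then belong to $\mathcal S(I,k)$, and the triangle inequality gives $\Pi_{\mathcal S}(k)\ge\|T\|_F^2/(4n)$.

For $\mathcal S_{\rm diag}$, let $T$ have $\lfloor k\rfloor$ diagonal entries equal to $1/2$ and all other entries zero. This gives a lower bound $cR$.

For $\mathcal S^{(s)}$, let $m=\min\{(s+1)/2,\lceil1/R\rceil\}$. Let $K$ be the Fejér circulant, with taps $(1-|j|/m)_+$. It satisfies $0\preceq K\preceq mI$, $\operatorname{tr}K=n$ and $\|K\|_F^2\ge2nm/3$. Taking $T=RK/4$ gives the lower bound $mR^2/96$. Altogether,
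$$\Pi_{\mathcal S^{(s)}}(k)\asymp\min\{sR^2,R\},\qquad \Pi_{\mathcal S}(k)\asymp R\ \text{ if }\ \mathcal S_{\rm diag}\subseteq\mathcal S\subseteq\mathcal S_\kappa.\tag{11}$$

### A.4 Proofs of Theorems 1, 2 and 4

Under (A), we have $\alpha_N\to\alpha$ and $n^{-5/2}=o(R^2)$. Theorem 3, with (8) and (11), therefore gives the first claim of Theorem 1 and Theorem 4(a). It also gives the lower bounds in Theorems 2 and 4(b), and their upper bounds when $\alpha=0$.

For (2), combine (6) with (7), using $k'/n=(1-o(1))R$ in place of $R$. Since $\Sigma_0=H^{-1}$, the corresponding signal in Lemma 8 is $x=0$.

It remains to prove the upper bounds for $\alpha>0$. Note that $\mathcal S_{\rm iso}=\mathcal S^{(1)}$. Fix $0<\alpha'<\min\{\alpha,1\}$, and run the learner of Appendix A.2 with $r=\frac12e^{-\alpha'k/2}$. By (A), we eventually have $r\le\delta$ and $Le^{-Nr^2/2}\le\delta^2$.

Any two members of $\hat\Theta$ have $h^2\le e^{-\alpha'k}$. By (4), (9) and (10), their covariances satisfy $\|\Sigma-\Sigma'\|\le CsR\to0$. Theorem 5 gives
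$$\operatorname{tr}(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I)_+\le2\beta_nk,\qquad \beta_n=1-\alpha'+o(1).$$
This bound is uniform over pairs and models, because Theorem 5 applies to every sequence of pairs.

For isotropic noise, the largest and smallest variances in $\hat\Theta$ have ratio at most $1+2\beta_nR$. Let $A=aI$, where $a$ is their midpoint. Since $H\preceq\sigma^{-2}I$,
$$\ell_H(A,\sigma^2I)\le(a-\sigma^2)^2/\sigma^4\le\beta_n^2R^2 .$$

For $\mathcal S^{(s)}$, we have $\operatorname{tr}(\Sigma'-\Sigma)_+\le2\kappa\beta_nk$. Exchanging the two matrices gives $\|\Sigma-\Sigma'\|_1\le4\kappa\beta_nk$. Let $A$ be any covariance in $\hat\Theta$. By (9) and (10), $\ell_H(A,\Sigma)\le Cs\beta_n^2R^2$.

In both cases, apply (5) and let $\alpha'$ increase to $\min\{\alpha,1\}$. ∎

**Bounded and shift-invariant signals.** To obtain observation 3 of Section 3, construct $\theta_1$ with $k-\log n$ in place of $k$. Its random points have Gaussian coordinates of variance $O(R)$. Replace by zero every point with a coordinate exceeding $C\sqrt{R\log(nN)}$ in absolute value. The expected fraction replaced is at most $\delta^4/N$, so $\mathbb E\,h^2=O(\delta^4/N)$ still holds. Then average $\mu$ over cyclic shifts. This adds at most $\log n$ to its complexity. It does not increase $h^2$, because $h^2$ is convex and $q$ is shift invariant.

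## B Proof of the Separation Theorem

### B.1 Three lemmas

The first lemma says that an atom far from a suitable center must reveal information about its identity.

**Lemma 9.** *Let $x\sim\mu$ have complexity $k$, and let $y=x+\epsilon$, where $\epsilon$ is independent centered Gaussian noise with nonsingular covariance at most $vI$. Let $\mu_y$ be the posterior, and put $\imath=\log(\mu_y(x)/\mu(x))$. There is a function $c(y)$ such that*
$$\mathbb E\exp\Big(\frac{\lambda(1-\lambda)}{2v}|x-c(y)|^2-\lambda\imath\Big)\le1\quad\text{for all }\lambda\in[0,1].\tag{12}$$
*With probability at least $1-e^{-3k/4}$ over $y$,*
$$\int|x-c(y)|^{2m}\,d\mu_y\le(32vk)^m\quad\text{for all integers }1\le m\le k.\tag{13}$$

*Proof.* By whitening, it suffices to treat identity covariance and $v=1$. Let $Y_t=tx+W_t$, where $W$ is a Brownian motion and $Y_1=y$. Put $m_t=\mathbb E\{x|Y_t\}$ and $J=\int_0^1|x-m_t|^2dt$.

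The posterior weights at time $t$ are proportional to $\mu(x)\exp(\langle x,Y_t\rangle-t|x|^2/2)$. Itô's formula gives
$$\imath=\int_0^1\langle x-m_t,dW_t\rangle+\tfrac12J.$$
The integrand is bounded, so the exponential martingale identity gives
$$\mathbb E\exp\big(\tfrac12\lambda(1-\lambda)J-\lambda\imath\big)=1.$$
Given $(x,y)$, the path $(Y_t)$ is a Brownian bridge whose law does not depend on $x$. Set $c(y)=\mathbb E\{\int_0^1m_t\,dt\mid y\}$. Then $\mathbb E\{J\mid x,y\}\ge|x-c(y)|^2$, and Jensen's inequality proves (12).

Next, $\mathbb E\,e^{\imath/2}\le\sum_x\sqrt{\mu(x)}\le e^{k/2}$. Let $U=|x-c(y)|^2/16$. Cauchy–Schwarz and (12) with $\lambda=1/2$ give $\mathbb E\,e^U\le e^{k/4}$. So $\int e^Ud\mu_y\le e^k$ with the stated probability. On that event, $\int(U-k)_+^m\,d\mu_y\le m!\le k^m$, which implies (13). ∎

We will use the following bound for $g\sim\mathcal N(0,B)$, obtained by repeated Gaussian integration by parts:
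$$\mathbb E|g|^{2m}\le(\operatorname{tr}B+2m\|B\|)^m.\tag{14}$$

The second lemma says that tensor powers of a noisy vector escape any subspace of dimension $e^k$ at degree $o(k)$.

**Lemma 10.** *Let $k\to\infty$ and $g\sim\mathcal N(0,B)$, where $\operatorname{tr}B\to\gamma\in(1,\infty)$ and $k\|B\|\to0$. There are positive integers $D=o(k)$ such that, for $z=u+g$,*
$$|z|^2-|u|^2\to\gamma\qquad\text{and}\qquad\frac{|Pz^{\otimes D}|}{|z|^D}\to0$$
*in probability. For every fixed $K$, the convergence is uniform over deterministic $u$ with $|u|^2\le K$ and orthogonal projectors $P$ on $(\mathbb R^n)^{\otimes D}$ of rank at most $e^k$.*

*Proof.* The first claim holds because $\operatorname{Var}|g|^2\le2\|B\|\operatorname{tr}B\to0$ and $\operatorname{Var}\langle u,g\rangle\le K\|B\|\to0$.

For the second, set
$$\zeta=k\|B\|\,(\operatorname{tr}B+2k\|B\|),\qquad j_0=\Big\lceil\frac{2k}{\log(1/\zeta)}\Big\rceil,\qquad D=\lceil\sqrt{j_0k}\,\rceil.$$
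Since $\zeta\to0$, we have $j_0=o(D)$ and $D=o(k)$.

Choose a unit vector $e$ whose span contains $u$, and write $z=\langle z,e\rangle e+g_\perp$. With probability tending to one, $|g_\perp|\ge1$ and $|z|^2\le K+\gamma+1$. Call this event $G$.

Define $E_j:(e^\perp)^{\otimes j}\to(\mathbb R^n)^{\otimes D}$ as follows. Place the argument in $j$ of the $D$ positions, in order, and put $e$ in the others. Sum over the choices of positions and divide by $\binom Dj^{1/2}$. Different choices give orthogonal tensors, so the $E_j$ are isometries with orthogonal ranges. Expanding the tensor power gives
$$\frac{z^{\otimes D}}{|z|^D}=\sum_{j=0}^D\pm\sqrt{w_j}\;\frac{E_jg_\perp^{\otimes j}}{|g_\perp|^j},$$
where $(w_j)$ is the binomial distribution with parameters $D$ and $|g_\perp|^2/|z|^2$. On $G$, therefore,
$$\frac{|Pz^{\otimes D}|}{|z|^D}\le\Big(\sum_{j<j_0}w_j\Big)^{1/2}+\sum_{j=j_0}^D|PE_jg_\perp^{\otimes j}|.\tag{15}$$
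The first term tends to zero uniformly on $G$, because the binomial parameter is at least $1/(K+\gamma+1)$ and $j_0=o(D)$.

Let $g'_\perp$ be an independent copy of $g_\perp$. The second moment matrix of $g_\perp^{\otimes j}$ has squared Frobenius norm $\mathbb E\langle g_\perp,g'_\perp\rangle^{2j}$. By (14) and $(2j-1)!!\le j^j$,
$$\mathbb E\langle g_\perp,g'_\perp\rangle^{2j}\le(2j-1)!!\,\|B\|^j\,\mathbb E|g|^{2j}\le\zeta^j\quad\text{for }j\le k.$$
Cauchy–Schwarz in the Frobenius inner product now gives, for $j_0\le j\le D$,
$$\mathbb E|PE_jg_\perp^{\otimes j}|^2\le e^{k/2}\zeta^{j/2}\le e^{-k/2}.$$
The last sum in (15) thus has mean at most $De^{-k/4}\to0$. ∎

The third lemma constructs the test polynomial.

**Lemma 11.** *Let $\mathcal A\subset\mathbb R^n$ have at most $M$ points, where $M\ge1$. For $j\ge1$, let $P_j$ be the orthogonal projector onto $\operatorname{span}\{z^{\otimes j}:z\in\mathcal A\}$. For every $D\ge1$, there is a polynomial $F$ such that:*

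*(i) $F=0$ on $\mathcal A$, and $0\le F(z)\le\max\{1,|z|^{2D}\}$ everywhere;*

*(ii) $F(z)\ge|z|^2\big(1-|P_Dz^{\otimes D}|^2/|z|^{2D}\big)$ whenever $|z|\ge1$;*

*(iii) if $0<\omega\le1/(2D)$, there is a polynomial $\psi$ such that, for $Z\sim\mathcal N(0,I)$ and all $z$,*
$$\mathbb E\,\psi(z+\sqrt\omega Z)=F(z),\qquad \mathbb E\,\psi(z+\sqrt\omega Z)^2\le D^2nM(1+|z|^2)^{2D}.$$

*Proof.* Put $P_0=1$. The range of $P_j$ is contained in that of $P_{j-1}\otimes I$. Hence $Q_j=P_{j-1}\otimes I-P_j$ is an orthogonal projector of rank at most $nM$. Define
$$F=\sum_{j=1}^DF_j,\qquad F_j(z)=|Q_jz^{\otimes j}|^2 .$$
For $z\ne0$, let $\phi_j=|P_jz^{\otimes j}|^2/|z|^{2j}$. Then $1=\phi_0\ge\phi_1\ge\dots\ge0$, and
$$F(z)=\sum_{j=1}^D|z|^{2j}(\phi_{j-1}-\phi_j).$$
Every $\phi_j$ equals one at the nonzero points of $\mathcal A$, and $F(0)=0$. Claims (i) and (ii) follow by telescoping.

For (iii), let $\psi_j=e^{-\omega\Delta/2}F_j$, which is a finite series. It satisfies $\mathbb E\,\psi_j(z+\sqrt\omega Z)=F_j(z)$. Parseval's identity for Hermite polynomials gives
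$$\mathbb E\,\psi_j(z+\sqrt\omega Z)^2=\sum_l\frac{\omega^l}{l!}\|\nabla^lF_j(z)\|_F^2 .$$
The polynomial $F_j$ is homogeneous of degree $d=2j$. Its symmetric coefficient tensor has squared norm at most $\|Q_j\|_F^2\le nM$. So the last sum is at most
$$nM\sum_{l=0}^d\frac{\omega^l}{l!}\Big(\frac{d!}{(d-l)!}\Big)^2|z|^{2(d-l)}\le nM\,(|z|^2+\omega d)^d\le nM(1+|z|^2)^{2D}.$$
Take $\psi=\sum_j\psi_j$ and apply Cauchy–Schwarz. ∎

### B.2 Proof of Theorem 5

We use twice the following consequence of Cauchy–Schwarz:
$$(\mathbb E_P\psi-\mathbb E_Q\psi)^2\le2h^2(P,Q)\,(\mathbb E_P\psi^2+\mathbb E_Q\psi^2).\tag{16}$$

**Step 1: reduction.** Whiten by $\Sigma^{-1/2}$. Keep the coordinates in the positive eigenspace of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I$, and replace the others by fresh standard Gaussian noise. This increases neither the Hellinger distance nor the number of atoms. We may therefore assume that the two densities are
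$$p=\mu*\mathcal N(0,I),\qquad q=\nu*\mathcal N(0,I+T),\qquad T\succeq0,\quad\|T\|\to0.$$

Apply Lemma 7 with $\delta=e^{-\alpha k/2}$, which is smaller than every inverse power of $n$. Together with Lemma 6, it gives $H_p\preceq(1+o(1/n))(I+T)^{-1}$. Since $\log\det H_p\ge-2k$, it follows that $\operatorname{tr}T\le(2+o(1))k$.

If the theorem fails, then along a subsequence $\operatorname{tr}T/(2k)\to\beta\in(1-\alpha,1]$. Fix constants $a,b,v$ with
$$a>1-\alpha,\qquad 1<v<2,\qquad av<b<\beta .$$
From now on, constants may depend on these choices.

**Step 2: splitting the observation.** Under $q$, regard the signal as the sum of a point $x_0\sim\nu$ and an independent $\mathcal N(0,T)$ vector. Under both hypotheses, the observation is then a signal plus standard Gaussian noise. With an independent $Z\sim\mathcal N(0,I)$, form
$$y_1=y+\sqrt{v-1}\,Z,\qquad y_2=y-Z/\sqrt{v-1}.$$
Given the signal, these are independent observations with noise variances $v$ and $v'=v/(v-1)$.

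Let $\mu_{y_1}$ and $\mu'_{y_1}$ be the posteriors of the signal under $p$ and $q$. The conditional laws of $y_2$ are their convolutions with $\mathcal N(0,v'I)$. Denote the Hellinger distance between these conditional laws by $h_{y_1}$. Both the joint laws of $(y_1,y_2)$ and the marginal laws of $y_1$ are within $h(p,q)$ of each other. The triangle inequality gives
$$\mathbb E_p\,h_{y_1}^2\le4e^{-\alpha k}.\tag{17}$$

Let $\Gamma=T(vI+T)^{-1}$, and let $\nu_{y_1}$ be the posterior of $x_0$. By Gaussian conditioning, $\mu'_{y_1}$ is the law of
$$(I-\Gamma)x_0+\Gamma y_1+g,\qquad x_0\sim\nu_{y_1},\quad g\sim\mathcal N(0,v\Gamma)\ \text{independent}.\tag{18}$$

**Step 3: few distant atoms matter.** Let $c(y_1)$ be the center given by Lemma 9 for $\mu$ and noise covariance $vI$. Define
$$\mathcal A_{y_1}=\{x:\mu_{y_1}(x)\ge e^{-(1-a)k}\},$$
which has at most $e^{(1-a)k}$ points. Choose $a'\in(a,b/v)$, and then $\lambda\in(0,1)$ with $(1-\lambda)b/v>a'$.

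The atoms with $\mu(x)<e^{-(1+a'-a)k}$ have total mass at most $e^{-(a'-a)k}$. For any other atom, $x\notin\mathcal A_{y_1}$ implies $\imath\le a'k$. Markov's inequality in (12) yields
$$\mathbb P_p\big(x\notin\mathcal A_{y_1},\ |x-c(y_1)|^2>2bk\big)\le e^{-(a'-a)k}+e^{-\lambda((1-\lambda)b/v-a')k}\le e^{-2c_0k}\tag{19}$$
for some $c_0>0$ and all large $n$.

**Step 4: fixing the first observation.** For large $n$, there is a value of $y_1$ with the following properties:

- $h_{y_1}^2\le8e^{-\alpha k}$;
- the event in (19) has conditional probability at most $e^{-c_0k}$;
- (13) holds for $\mu_{y_1}$, and also for $\nu_{y_1}$ with its own center $c_\nu(y_1)$ and with $3$ in place of $v$.

Indeed, the first property has probability at least $1/2$ under $p$, by (17). The others have probability $1-o(1)$. The statement about $\nu_{y_1}$ transfers from $q$ to $p$ because their total variation distance tends to zero.

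Fix this $y_1$, and put $c=c(y_1)$ and $c'=(I-\Gamma)c_\nu(y_1)+\Gamma y_1$. By (13), (14) and (18),
$$\int|x-c'|^{2m}d\mu'_{y_1}\le(Ck)^m\quad\text{for }m\le k.$$
Let $d=|c'-c|$. If $d>0$, apply (16) to the conditional laws of $y_2$, with $\psi(y_2)=\langle c'-c,y_2-c\rangle/d$. This gives $(d-C\sqrt k)_+^2\le o(1)(k+d^2)$. Hence $d=O(\sqrt k)$.

Change coordinates to $z=(x-c)/\sqrt{2bk}$. Let $\pi,\pi',\mathcal A$ be the images of $\mu_{y_1},\mu'_{y_1},\mathcal A_{y_1}$. We have shown:

(a) $\int|z|^{2m}d\pi\le C^m$ and $\int|z|^{2m}d\pi'\le C^m$ for $m\le k$.

(b) $|\mathcal A|\le e^{(1-a)k}$ and $\pi(z\notin\mathcal A,\ |z|>1)\le e^{-c_0k}$.

(c) $\pi'=\pi_0*\mathcal N(0,B)$ for some distribution $\pi_0$, where $B=v\Gamma/(2bk)$. In particular, $\operatorname{tr}B\to\gamma=\beta/b>1$ and $k\|B\|\to0$.

(d) $h^2\big(\pi*\mathcal N(0,\omega I),\,\pi'*\mathcal N(0,\omega I)\big)\le8e^{-\alpha k}$, where $\omega=v'/(2bk)$.

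**Step 5: the test.** Take $D=o(k)$ from Lemma 10, and take $F$ from Lemma 11 with $M=e^{(1-a)k}$. By Lemma 11(i), facts (a) and (b), and Cauchy–Schwarz,
$$\int F\,d\pi\le1+e^{-c_0k/2}\,C^{D}=1+o(1).$$

By (a) and (c), we have $\pi_0(|u|^2>K)\le C/K$. For $|u|^2\le K$ and $g\sim\mathcal N(0,B)$, Lemmas 10 and 11(ii) give $\mathbb E\,F(u+g)\ge\gamma-o(1)$, uniformly in $u$. Since $F\ge0$,
$$\liminf\int F\,d\pi'\ge\gamma(1-C/K).$$
Letting $K\to\infty$ shows that
$$\liminf\Big(\int F\,d\pi'-\int F\,d\pi\Big)\ge\gamma-1>0.\tag{20}$$

On the other hand, $\omega D\to0$, so Lemma 11(iii) applies. By (a), its estimator $\psi$ has second moment at most
$$D^2n\,e^{(1-a)k}\,C^D=e^{(1-a)k+o(k)}$$
under both laws in (d). Here we used $D=o(k)$ and $\log n=o(k)$. By (16),
$$\Big(\int F\,d\pi'-\int F\,d\pi\Big)^2\le e^{(1-a-\alpha)k+o(k)}\to0,$$
because $a>1-\alpha$. This contradicts (20) and proves the theorem. ∎
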